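\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Counting Proof of the Lower Bounds for the Discrepancy of Latin Hypercube Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doerr, Doerr, and Gnewuch proved that a Latin hypercube sample of $N\ge 1600d$ points in dimension $d\ge 2$ has star discrepancy $\Omega(\sqrt{d/N})$, in expectation and with probability $1-\exp(-\Omega(d))$. We give a short counting proof of this theorem. It needs only the size of the central binomial coefficient and the volume of the $\ell_1$-ball, and it uses the randomness of only one coordinate. It also gives more: for all $d\ge2$, $N\ge1$, and $\eps>0$, the star discrepancy exceeds $\eps\sqrt{d/N}$ except with probability at most $(200\eps+13\sqrt{d/N})^{d/2}$.
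\end{abstract}

\section{Introduction}

The star discrepancy is a standard measure of how evenly a finite set fills the unit cube. For $y\in[0,1]^d$, the set $[0,y):=\prod_{j=1}^d[0,y_j)$ is called an \emph{anchored test box}. The \emph{star discrepancy} of a multi-set $P$ of $N$ points in $[0,1)^d$ is
\begin{equation*}
D^*_N(P):=\sup_{y\in[0,1]^d}\bigg|\frac1N\,|P\cap[0,y)|-\prod_{j=1}^d y_j\bigg|.
\end{equation*}
By the Koksma--Hlawka inequality it controls the error of the equal-weight cubature with nodes $P$, see \cite{Nie92}. For high-dimensional integration one therefore wants bounds that are explicit in both $N$ and $d$.

Heinrich, Novak, Wasilkowski, and Wo\'zniakowski \cite{HNWW01} showed that for all $d,N\in\N$ some $N$-point set satisfies
\begin{equation}\label{upper}
D^*_N(P)= O\big(\sqrt{d/N}\,\big).
\end{equation}
Hinrichs \cite{Hin04} proved that every set of $N\ge d$ points has star discrepancy $\Omega(d/N)$; see Dick \cite{Dic26} for recent progress on the gap between the two bounds. The estimate \eqref{upper} is obtained from independent uniform points, and Doerr \cite{Doe14} showed that it is sharp for such points when $N\ge d$. Latin hypercube samples behave in the same way. The upper bound is due to Gnewuch and Hebbinghaus \cite{GH21}, and the lower bound, for $d\ge2$ and $N\ge1600d$, to Doerr, Doerr, and Gnewuch \cite{DDG18}. This lower bound is the subject of the present note.

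The proof in \cite{DDG18}, the only one we know of, follows \cite{Doe14} and builds a box with too many points, one coordinate after the other. It needs four auxiliary results: a total variation bound between the hypergeometric and the binomial distribution, a lower bound for a binomial tail, a domination lemma for dependent Bernoulli variables, and the Chernoff--Hoeffding inequality.

Our proof uses none of these, and it has no recursion. We fix all coordinates but the first and count the ways of choosing which points have a small first coordinate. Cut a thin slab off the cube in each of the other directions. If the discrepancy is small, then many slabs contain many points that lie in no other slab. The points lying in several slabs would be awkward to analyze, but they cancel when we compare two choices that agree on them. The comparison confines a vector of about $d/2$ point counts to a small $\ell_1$-ball, and only few choices meet this constraint.

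Several ingredients have predecessors. Slabs of width of order $1/d$, and the boxes obtained by removing some of them, are used in \cite{Doe14,DDG18}. Aistleitner and Hinrichs \cite{AH18}, in their proof of the bound $\Omega(d/N)$, sort the points according to whether they lie in no slab, one slab, or several slabs; our Step~1 is a variant of their argument. The regions covered by exactly one slab also appear in the lower bounds for jittered sampling \cite{PS16,Doe22}. Subtracting two colorings with similar counts is familiar from Beck's partial coloring method \cite{Bec81}, and the central binomial coefficient plays the same role here as in Erd\H{o}s's work on the Littlewood--Offord problem \cite{Erd45}. Our contribution is the use of the comparison to remove the overlaps of the slabs, which reduces the theorem to a count.

\section{Discrepancy Bounds for Latin Hypercube Samples}

Write $[N]:=\{1,\ldots,N\}$. The following sampling scheme goes back to McKay, Beckman, and Conover \cite{MBC79}.

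\begin{definition}
Let $\pi_1,\ldots,\pi_d$ be uniform random permutations of $[N]$ and let $u_{n,j}$, $n\in[N]$, $j\in[d]$, be uniform on $[0,1)$, all of them independent. The points $X=(X_n)_{n\in[N]}$ with coordinates
\begin{equation*}
X_{n,j}=\frac{\pi_j(n)-u_{n,j}}{N}
\end{equation*}
form a \emph{Latin hypercube sample} in $[0,1)^d$.
\end{definition}

For comparison we recall the upper bound, which is not used below.

\begin{theorem}[\cite{GH21}]
There are absolute constants $a,b>0$ such that for all $d,N\in\N$ and $c>0$ a Latin hypercube sample $X$ of $N$ points in $[0,1)^d$ satisfies
\begin{equation*}
\Prob\Big(D^*_N(X)> c\sqrt{d/N}\,\Big)\le \exp\big(-(ac^2-b)d\big).
\end{equation*}
\end{theorem}

Part (b) of the next theorem is the main result of \cite{DDG18}, with explicit constants. It is an immediate consequence of part (a).

\begin{theorem}\label{main}
Let $d,N\in\N$ with $d\ge2$, and let $X$ be a Latin hypercube sample of $N$ points in $[0,1)^d$.
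\begin{itemize}
\item[(a)] For every $\eps>0$,
\begin{equation*}
\Prob\Big(D^*_N(X)\le\eps\sqrt{d/N}\,\Big)\le\Big(200\,\eps+13\sqrt{d/N}\,\Big)^{d/2}.
\end{equation*}
\item[(b)] If $N\ge1600d$, then for $K:=1/2400$,
\begin{equation*}
\E[D^*_N(X)]\ge K\sqrt{d/N}
\qquad\text{and}\qquad
\Prob\Big(D^*_N(X)<K\sqrt{d/N}\,\Big)\le 2^{-d/2}.
\end{equation*}
\end{itemize}
Both parts remain true if $\pi_2,\ldots,\pi_d$ and all $u_{n,j}\in(0,1)$ are fixed arbitrarily and only $\pi_1$ is random.
\end{theorem}

By the last sentence, the theorem also covers centered samples, where all $u_{n,j}=1/2$, and no choice of $\pi_2,\ldots,\pi_d$ can make up for a random $\pi_1$. The assumption $d\ge2$ is necessary, since $D^*_N(X)\le1/N$ almost surely for $d=1$.

\section{Proof of Theorem~\ref{main}}

We need two textbook estimates, whose proofs we include for completeness.

\begin{lemma}\label{tools}
Let $n,k\in\N$ and $r\ge0$.
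\begin{itemize}
\item[(i)] We have $2^n/(2\sqrt n)\le\binom{n}{\lfloor n/2\rfloor}\le 2^n/\sqrt n$. In particular, an $n$-element set has at most $2^n/\sqrt n$ subsets of any given size.
\item[(ii)] An $\ell_1$-ball of radius $r$ in $\R^k$ contains at most $e^{k-1}(2r/k+1)^k$ points of $\Z^k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $\ell:=\lceil n/2\rceil$ we have $\beta:=2^{-n}\binom{n}{\lfloor n/2\rfloor}=\prod_{i=1}^{\ell}\frac{2i-1}{2i}$. Since $\frac{2i-2}{2i-1}\le\frac{2i-1}{2i}\le\frac{2i}{2i+1}$, telescoping gives $\frac1{4\ell}\le\beta^2\le\frac1{2\ell+1}$.

(ii) The open unit cubes centered at these points are disjoint and lie in an $\ell_1$-ball of radius $r+k/2$. Its volume is $(2r+k)^k/k!$, and $\ln k!\ge\int_1^k\ln x\,dx=k\ln k-k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\pi_2,\ldots,\pi_d$ and all $u_{n,j}\in(0,1)$. It suffices to treat this case, because the $u_{n,j}$ are almost surely nonzero and we can average over the fixed data. Note that for integers $i$ we have $X_{n,j}<i/N$ if and only if $\pi_j(n)\le i$.

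Part (a) is trivial unless $\eps<1/200$ and $N>169d$, so we assume both. Put
\begin{equation*}
t:=\eps\sqrt{dN},\qquad s:=d-1,\qquad k:=\lceil d/2\rceil,\qquad h:=\lfloor N/2\rfloor,\qquad m:=\lfloor N/(4d)\rfloor.
\end{equation*}
Then $m\ge N/(5d)$, and hence
\begin{equation}\label{param}
N/10\le sm\le N/4\qquad\text{and}\qquad t\le N/2600\le sm/16.
\end{equation}
For $j\in\{2,\ldots,d\}$ let $S_j:=\{n\in[N]\mid\pi_j(n)>N-m\}$; this set indexes the $m$ points in the $j$th slab. For $J\subseteq\{2,\ldots,d\}$ let $S_J:=\bigcup_{j\in J}S_j$. Let $C$ consist of the $n\in[N]$ that lie in none of the sets $S_2,\ldots,S_d$, and let $T_j$ consist of those that lie in $S_j$ only. All these sets are fixed, and $|C|\ge N-sm\ge 3N/4$.

The set $\pi_1^{-1}([h])$ is a uniformly distributed $h$-element subset of $[N]$. Call $A\subseteq[N]$ \emph{good} if $A=\pi_1^{-1}([h])$ for some $\pi_1$ that yields $ND^*_N(X)\le t$. We will show that good sets are rare, and we may assume that there is at least one. Then the test box $[0,1)\times[0,1-m/N)^s$ shows that
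\begin{equation}\label{core}
|C|\le N(1-m/N)^s+t.
\end{equation}
The test box $[0,y)$ with $y_1=h/N$, $y_j=1-m/N$ for $j\in J$, and $y_j=1$ otherwise shows that
\begin{equation}\label{good}
\Big|\,|A\setminus S_J|-h(1-m/N)^{|J|}\Big|\le t
\qquad\text{for all good $A$ and all $J\subseteq\{2,\ldots,d\}$.}
\end{equation}

\medskip\noindent\emph{Step 1: Half of the sets $T_j$ are large.}
From \eqref{core}, the inequality $(1-x)^s\le 1-sx+(sx)^2/2$ for $x\in[0,1]$, and \eqref{param} we get $|C|\le N-sm+sm/8+sm/16$. Let $\nu(n)$ be the number of sets $S_j$ containing $n$. Then
\begin{equation*}
\sum_{j=2}^d|S_j\setminus T_j|=\sum_{n:\,\nu(n)\ge2}\nu(n)\le2\sum_{n\notin C}(\nu(n)-1)=2\,(sm-N+|C|)\le\frac38\,sm.
\end{equation*}
So fewer than $s/2$ of the $s$ terms on the left exceed $3m/4$. Consequently, we can fix a set $L\subseteq\{2,\ldots,d\}$ of $k$ indices with $|T_j|\ge m/4$ for all $j\in L$. The sets $C$ and $T_j$, $j\in L$, are pairwise disjoint. Let $R$ be the rest of $[N]$.

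\medskip\noindent\emph{Step 2: Comparing two good sets.}
For $A\subseteq[N]$ put $z(A):=(|A\cap T_j|)_{j\in L}\in\Z^k$. Let $A$ and $A'$ be good sets with $A\cap R=A'\cap R$, and let $J\subseteq L$. The set $S_J$ is the disjoint union of $S_J\cap R$ and the sets $T_j$, $j\in J$. Using $|A|=|A'|$ and \eqref{good}, we obtain
\begin{equation*}
\bigg|\sum_{j\in J}\big(z_j(A)-z_j(A')\big)\bigg|
=\Big|\,|A\cap S_J|-|A'\cap S_J|\,\Big|
=\Big|\,|A\setminus S_J|-|A'\setminus S_J|\,\Big|\le2t.
\end{equation*}
Applying this to $J=\{j\in L\mid z_j(A)>z_j(A')\}$ and to its complement in $L$ gives
\begin{equation}\label{ball}
\|z(A)-z(A')\|_1\le4t.
\end{equation}

\medskip\noindent\emph{Step 3: Counting the good sets.}
For a good set $A$ there are at most $2^{|R|}$ choices of $A\cap R$. Given $A\cap R$, there are at most $e^{k-1}(8t/k+1)^k$ choices of $z(A)$, by \eqref{ball} and Lemma~\ref{tools}(ii). These two choices determine the size of each $A\cap T_j$, $j\in L$, and, as $|A|=h$, also the size of $A\cap C$. By Lemma~\ref{tools}(i), the number of good sets is thus at most
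\begin{equation*}
2^{|R|}\,e^{k-1}\Big(\frac{8t}{k}+1\Big)^k\,\frac{2^{|C|}}{\sqrt{|C|}}\prod_{j\in L}\frac{2^{|T_j|}}{\sqrt{|T_j|}}
\le\frac{2^N}{e\sqrt{3N/4}}\bigg(\frac{2e}{\sqrt m}\Big(\frac{8t}{k}+1\Big)\bigg)^k.
\end{equation*}
We divide by $\binom Nh\ge2^N/(2\sqrt N)$, which turns the first factor on the right into at most $4/(e\sqrt3)<1$. Moreover, $8t/k\le16\eps\sqrt{N/d}$ and $2e/\sqrt m\le2e\sqrt{5d/N}\le12.5\sqrt{d/N}$. Therefore
\begin{equation*}
\Prob\big(ND^*_N(X)\le t\big)\le\Big(200\,\eps+13\sqrt{d/N}\,\Big)^k.
\end{equation*}
If the base is at least $1$, then (a) is trivial. Otherwise (a) follows from $k\ge d/2$.

\medskip
For (b), apply (a) with $\eps=2K=1/1200$. Since $N\ge1600d$, the base is at most $1/6+13/40<1/2$, so that
\begin{equation*}
\Prob\Big(D^*_N(X)\le2K\sqrt{d/N}\,\Big)\le2^{-d/2}\le\frac12.
\end{equation*}
This contains the probability bound, and it implies $\E[D^*_N(X)]\ge\frac12\cdot2K\sqrt{d/N}$.
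\end{proof}

\end{document}
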